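# A Computational Curse of Dimensionality for Multivariate Interval Censored Data under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time is needed to estimate a $d$-variate distribution function from $n$ current status observations, with independent uniform observation times and $L_1$ loss. If the estimate need not be a distribution function, almost linear time suffices for the rate $n^{-1/3}$, up to logarithms, in every fixed dimension. A *proper* estimate, meaning a probability distribution from which one can sample, is far more expensive. Under the randomized exponential time hypothesis, a proper estimator with worst-case error $n^{-\gamma}$, $\gamma\le1/3$, and running time $O(n^\tau)$, $\tau\ge1$, must have $\tau\ge c\gamma d$, where $c>0$ is an absolute constant. This holds even if the margins are known. Conversely, for $\gamma<1/3$ we give an algorithm with $\tau=\gamma d/2+2+o(1)$. Under the hypothesis, the best rate available in time $n^\tau$, $3\le\tau\le d$, is therefore $n^{-\Theta(\tau/d)}$. It also follows that computing the nonparametric maximum likelihood estimator (NPMLE) takes time $n^{\Omega(d)}$ for the worst true distribution, even approximately and even for data drawn from the model.

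**Key words:** Current Status Data; Height Map; Proper Estimator; Secret Sharing; Time Complexity.

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_d)$ be a vector of event times with distribution function $F_0$ on $[0,1]^d$. In the current status model we see observation times $U=(U_1,\dots,U_d)$, independent of $X$, and the indicators $1\{X_j\le U_j\}$. Equivalently, we see the orthant $R$ with vertex $U$ that contains $X$. Unless stated otherwise, $U$ is uniform on $[0,1]^d$. Up to a change of time scale, this is the scheme simulated by Maathuis (2005). Given independent observations $R_1,\dots,R_n$, an NPMLE maximizes
$$l_n(F)=\sum_{i=1}^n\log P_F(R_i).$$

Statistically, the NPMLE is hardly affected by the dimension. Gao and Wellner (2013) prove the rate $n^{-1/3}(\log n)^{(5d-4)/6}$ for densities that are bounded above and below. Fang, Guntuboyina and Sen (2021) obtain similar rates for the analogous regression estimator. Computationally, the dimension matters a great deal. The HeightMap algorithm of Maathuis (2005) finds the possible support sets of the NPMLE as the local maxima of $\sum_i1_{R_i}$. It takes time $O(n^d)$, and there can be that many such sets.

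This leaves open whether a dimension-free rate can be had at a dimension-free cost. One might skip the reduction step, maximize the likelihood only roughly, or use a different estimator. We show, under a standard complexity assumption, that none of these helps, as long as the answer has to be a probability distribution and $F_0$ is unrestricted.

We use the loss $\|F-F_0\|=\int_{[0,1]^d}|F-F_0|\,du$, so our lower bound also holds for the $L_2$ and supremum norms. For $0<\beta<\infty$, let $\mathcal F_n(\beta)$ be the class of distribution functions on $[0,1]^d$ with a density bounded by $n^\beta$. Let $\mathcal F_n(\infty)$ contain all distribution functions on $[0,1]^d$. We need two definitions.

- An estimator $\hat F_n$ has *rate* $\gamma\in(0,1/3]$ on a class if $P(\|\hat F_n-F_0\|\le n^{-\gamma})\ge1/2$ for all large $n$ and all $F_0$ in the class.
- A randomized algorithm is *proper* if it computes a description of a probability distribution $\hat F_n$ on $\mathbb R^d$ and then draws one point from it. The draw is included in the running time. For a list of points and masses its cost is negligible.

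Real inputs are read digit by digit. All limits are for $n\to\infty$ with $d$ fixed, and constants in $O(\cdot)$ may depend on $d$.

Our assumption is the randomized *exponential time hypothesis* (ETH). It says that for some $\delta\in(0,1)$, no randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$ with error probability at most $1/3$. This is equivalent to the version in which $m$ counts variables (Impagliazzo, Paturi and Zane 2001).

**Theorem 1.** *Assume ETH and put $c=2^{-23}\delta$. Let $d\ge1$, $0<\gamma\le1/3$, $0<\beta\le\infty$ and $\tau\ge1$. Suppose that a proper algorithm runs in time $O(n^\tau)$ and has rate $\gamma$ on the members of $\mathcal F_n(\beta)$ with uniform margins. Then*
$$\tau\ge c\,\min(\beta,\gamma d).$$
*The same holds for every interval censoring scheme that is independent of $X$, inspects each coordinate a bounded number of times, and can be simulated in time $(\log n)^{O(1)}$ per subject.*

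**Theorem 2.** *In the current status model the following hold, without any complexity assumption.*

*(a) There is an estimator $\tilde F_n$, not necessarily a distribution function, with $E\|\tilde F_n-F_0\|=O(n^{-1/3}\log^{d-1}n)$ uniformly in $F_0$. It is built in time $n(\log n)^{O(1)}$ and evaluated in time $(\log n)^{O(1)}$.*

*(b) For $0<\gamma\le1/3$ and $0<\beta\le\infty$, there is a proper algorithm with running time $n^{2+\min(\beta,\gamma d/2)+o(1)}$ such that, uniformly on $\mathcal F_n(\beta)$,*
$$E\|\hat F_n-F_0\|=o(n^{-\gamma})+O(n^{-1/3}\log^{d-1}n).$$
*In particular it has rate $\gamma$ if $\gamma<1/3$.*

Thus, under ETH and for $\gamma<1/3$, the optimal time exponent $\tau\ge1$ is of order $1+\min(\beta,\gamma d)$, with absolute constants. For unrestricted $F_0$ and a time budget $n^\tau$ with $3\le\tau\le d$, the best rate of a proper algorithm lies between $\tau/(4d)$ and $\tau/(cd)$. Section 4 gives the consequence for the NPMLE.

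The constant $c$ is very small, so Theorem 1 describes growth in $d$ and says nothing about $d=2$ or $3$. The hard distributions depend on $n$ and have large densities. Theorem 2(b) shows that large densities are necessary.

Several related results are known. Finding the highest point of a height map is hard for adversarially chosen boxes (Chan 2010; Backurs, Dikkala and Tzamos 2016), but this does not restrict estimators that only have to work on random samples. Fotakis, Kalavasis, Kontonis and Tzamos (2021) prove hardness of estimating a Gaussian mean from coarsened data. They encode the hard instance in a nonconvex coarsening, whereas our censoring scheme is fixed. The contrast between proper and improper learning goes back to Pitt and Valiant (1988), and Ullman and Vadhan (2011) find a similar contrast for private synthetic data. Blanc, Koch, Strassle and Tan (2025) derive trade-offs in PAC learning from worst-case assumptions. An improper estimator with local rate $n^{-1/3}$ for bivariate current status data is given by Groeneboom (2013). We know of no earlier computational lower bound for the present estimation problem.

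To prove Theorem 1 we concentrate $F_0$ on encodings of a satisfying assignment. The obstacle is that we must generate the data without knowing such an assignment. We arrange that each censored observation depends on only a small fraction of the coordinates of the encoding, and that the joint law of so few coordinates can be simulated. The encoding follows the zero-knowledge method of Ishai, Kushilevitz, Ostrovsky and Sahai (2007). Broadbent and Grilo (2020) use local simulation in a similar spirit to prove hardness of a quantum marginal problem.

## 2. WEIGHTED HEIGHT MAP ALGORITHM

In this section we prove Theorem 2. We use the following standard consequence of symmetrization, contraction and the maximal inequality for finite classes (Ledoux and Talagrand 1991). Let $\xi_1,\dots,\xi_n$ be i.i.d. Let $\mathcal G$ be a class of $\{0,1\}$-valued functions with at most $M$ different restrictions to any $n$ points. Let $\phi_\xi$ be $A$-Lipschitz with $\phi_\xi(0)=0$. Then, with the supremum over all mixtures $g$ of members of $\mathcal G$,
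$$E\sup_g\Big|\frac1n\sum_i\phi_{\xi_i}(g(\xi_i))-E\phi_{\xi_1}(g(\xi_1))\Big|\le4A\sqrt{\frac{2\log(2M)}n}.\tag{1}$$

For $k\in\{0,1,\dots\}^d$, let $|k|=\sum_jk_j$, and let $\mathcal D_k$ be the partition of $[0,1)^d$ into dyadic boxes with sides $2^{-k_1},\dots,2^{-k_d}$. Put
$$\varepsilon_J=\sum_{|k|>J}2^{-|k|}=O(2^{-J}J^{d-1}).$$

### 2.1 A pilot estimator

We use a Haar series truncated to a hyperbolic cross, which is a classical construction. On $[0,1)$, let $E_l$ denote averaging over dyadic intervals of length $2^{-l}$. Put $D_0=E_0$ and $D_l=E_l-E_{l-1}$. For $l\ge1$, the function $D_l1\{x\le\cdot\}$ is bounded by $1/2$ and is supported on one interval of length $2^{1-l}$. So its $L_1$ norm is at most $2^{-l}$, and this bound also holds for $l=0$.

Let $D_k=D_{k_1}\otimes\dots\otimes D_{k_d}$. Since $F_0$ is a mixture of products of such step functions, $\|D_kF_0\|\le2^{-|k|}$. Hence $\sum_{|k|\le J_0}D_kF_0$ is within $\varepsilon_{J_0}$ of $F_0$.

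This sum is the expansion of $F_0$ in $O(2^{J_0}J_0^{d-1})$ orthonormal Haar functions $\psi$. We estimate each coefficient by the sample mean of $1\{X\le U\}\psi(U)$, which is unbiased and has variance at most $1/n$. Let $\tilde F_n$ be the resulting series, clipped to $[0,1]$. Then
$$E\|\tilde F_n-F_0\|\le\varepsilon_{J_0}+O\big((2^{J_0}J_0^{d-1}/n)^{1/2}\big).$$
We take $2^{J_0}$ of order $n^{1/3}$. For each $k$, a given point lies in the support of only one Haar function, which gives the stated running times. This proves Theorem 2(a).

### 2.2 Building the height map

For a dyadic box $Q$, let $Q^-$ be the product of the lower halves of its sides and $Q^+$ the product of the upper halves. Let $x,u\in[0,1)^d$. If $x_j<u_j$ for all $j$, exactly one $Q$ satisfies $x\in Q^-$ and $u\in Q^+$. Otherwise no $Q$ does.

Let $J$ be the least integer with $2^J\ge n^\gamma\log^dn$, and define
$$K(x,u)=\sum_{|k|\le J}\sum_{Q\in\mathcal D_k}1\{x\in Q^-\}1\{u\in Q^+\}\in\{0,1\}.$$
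For a probability measure $\mu$ on $[0,1]^d$ with distribution function $F_\mu$, write $K\mu(u)=\int K(x,u)\,d\mu(x)$. For fixed $x$, each omitted $k$ accounts for a set of $u$ of volume at most $2^{-|k|}$. Therefore
$$\|K\mu-F_\mu\|\le\varepsilon_J=o(n^{-\gamma}).\tag{2}$$

Draw new independent uniform points $V_1,\dots,V_n$, and put
$$\Lambda(\mu)=\frac1n\sum_i|\tilde F_n(V_i)-K\mu(V_i)|,\qquad \zeta=\sup_\mu\big|\Lambda(\mu)-\|\tilde F_n-K\mu\|\big|.$$
There are at most $2^{d(J+1)}$ different functions $K(x,\cdot)$. We apply (1) conditionally on the data, with $\phi_v(y)=|\tilde F_n(v)-y|-\tilde F_n(v)$. This gives $E\zeta=O(\sqrt{\log n/n})$.

We minimize $\Lambda$ over measures on a candidate set $\mathcal C\subset[0,1]^d$ by the online gradient method of Zinkevich (2003). Let $\eta=1/\lceil\sqrt n\rceil$ and $w^1=0\in\mathbb R^n$. In round $t=1,\dots,n$, we find a point $x^t\in\mathcal C$ that maximizes the *weighted height map*
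$$h_t(x)=\sum_iw_i^tK(x,V_i)=\sum_Qc_Q1\{x\in Q^-\},\qquad c_Q=\sum_{i:V_i\in Q^+}w^t_i.\tag{3}$$
We then set $r_i^t=\tilde F_n(V_i)-K(x^t,V_i)$, and let $w^{t+1}$ be the projection of $w^t+\eta r^t$ on $[-1,1]^n$. The estimate $\hat\mu$ puts mass $1/n$ at each $x^t$, and $\hat F_n=F_{\hat\mu}$. The procedure is summarized in the Appendix.

For $w\in[-1,1]^n$, projection does not increase the distance to $w$. Hence
$$|w^{t+1}-w|^2\le|w^t-w|^2-2\eta\langle w-w^t,r^t\rangle+\eta^2n.$$
Summing over $t$ gives $\sum_t\langle w-w^t,r^t\rangle\le2n^{3/2}$. The maximum of $\sum_t\langle w,r^t\rangle$ over $w$ equals $n^2\Lambda(\hat\mu)$. By the choice of $x^t$, we have $\langle w^t,r^t\rangle\le n\Lambda(\mu)$ for every $\mu$ on $\mathcal C$. It follows that $\Lambda(\hat\mu)\le\Lambda(\mu)+2n^{-1/2}$. Together with (2), this yields
$$\|\hat F_n-F_0\|\le\|F_\mu-F_0\|+2\|\tilde F_n-F_0\|+2\varepsilon_J+2\zeta+2n^{-1/2}\tag{4}$$
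for every probability measure $\mu$ on $\mathcal C$.

### 2.3 Finding the maximum

First suppose that $\beta\ge\gamma d/2$. We take $\mathcal C=[0,1]^d$, so that (4) applies with $F_\mu=F_0$. It suffices to maximize over $[0,1)^d$, because $h_t$ vanishes both on the rest of the cube and near $(1,\dots,1)$.

We use an idea of Overmars and Yap (1991). Divide $[0,1)^d$ into dyadic cubes of side $2^{-\lfloor J/2\rfloor-1}$. There are $n^{\gamma d/2+o(1)}$ of them. If $Q\in\mathcal D_k$ and $k_j\le J/2$, the condition that $Q^-$ imposes on $x_j$ is constant on each cube. Since $|k|\le J$, at most one coordinate has $k_j>J/2$. On each cube, $h_t$ is therefore a sum of $d$ univariate step functions, and we maximize these by separate sweeps.

There are $n^{\gamma+o(1)}$ boxes in (3), and their weights can be computed in time $n^{1+o(1)}$. The $n$ rounds thus take time at most $n^{2+\gamma d/2+o(1)}$.

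Now suppose that $\beta<\gamma d/2$. We let $\mathcal C$ consist of $\lceil2n^{\beta+1}\rceil$ independent uniform points. Evaluating $h_t$ at one point takes polylogarithmic time, so the total time is $n^{2+\beta+o(1)}$. For the analysis only, retain each $x\in\mathcal C$ with probability $f_0(x)/n^\beta$, where $f_0$ is the density of $F_0$. Outside an event of probability $e^{-\Omega(n)}$, this gives at least $n$ independent draws from $F_0$. Their empirical measure $\mu$ has expected loss at most $n^{-1/2}$.

In both cases, (4) proves Theorem 2(b). $\square$

## 3. LOWER BOUND

We first turn a formula into $d$ symbols subject to pairwise constraints. Write $[N]=\{0,\dots,N-1\}$. Given relations $C_{ij}\subset[N_i]\times[N_j]$, we call $w$ a *solution* if $(w_i,w_j)\in C_{ij}$ for all $i<j$.

**Proposition 3.** *Fix $\ell\in\{16,16^2,\dots\}$ and $d\ge26\ell$. Let $\varphi$ be a 3-CNF formula with $m$ clauses, where $m$ is a sufficiently large multiple of $\ell$, and put $N=2^{2048m/\ell}$. There are powers of two $N_1,\dots,N_d\le N$, with $N_j=1$ for $j>26\ell$, and relations $C_{ij}$, with the following properties.*

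*(a) Given $\varphi$, the $N_j$ can be computed and the $C_{ij}$ tested in time polynomial in $m$. If a solution exists, then $\varphi$ is satisfiable.*

*(b) If $\varphi$ is satisfiable, there is a random solution $W$ such that each $W_j$ is uniform on $[N_j]$.*

*(c) There is a randomized polynomial time algorithm that receives only $\varphi$ and a set $I$ of at most $\ell$ coordinates, and whose output has the law of $(W_j)_{j\in I}$ whenever $\varphi$ is satisfiable.*

The total length of the symbols is $O(m)$ bits with a constant that does not depend on $\ell$. This is what produces the order $\gamma d$ in Theorem 1.

The ingredients come from secure multiparty computation. We use packed secret sharing (Franklin and Yung 1992) over a fixed field (Chen and Cramer 2006), two-dimensional sharing (Ben-Or, Goldwasser and Wigderson 1988), and routing by matchings (see Goyal, Polychroniadou and Song 2021). We give the whole construction in Sections 3.1–3.3.

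### 3.1 A linear code

Let $\mathbb F$ be the field with 256 elements, and let $S$ and $T$ be disjoint sets with $|S|=\ell$ and $|T|=13\ell$. We need a linear space $L$ of functions $S\cup T\to\mathbb F$ that contains the constants and has the following two properties. Here $L^{(3)}\supset L$ is the span of all products of three members of $L$.

- **(L1)** If $T'\subset T$ and $|T'|\le\ell$, every function on $S\cup T'$ extends to a member of $L$.
- **(L2)** A member of $L^{(3)}$ is determined by its values on $T$.

Garcia and Stichtenoth (1996) construct, for every prime power $q$ and every $i\ge1$, a function field over the field with $q^2$ elements that has genus at most $q^i$ and at least $(q-1)q^i$ rational places. With $q=16$ we obtain genus $g\le\ell$ and at least $15\ell$ rational places. Choose $S$, $T$ and one further place $\infty$ among them. Let $L$ consist of the evaluations of the functions that have no pole except one of order at most $4\ell$ at $\infty$.

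Since $4\ell-|S\cup T'|\ge2g-1$, the Riemann–Roch theorem shows that vanishing on $S\cup T'$ imposes $|S\cup T'|$ independent conditions. This gives (L1). A nonzero function whose only pole has order at most $12\ell$ cannot have $13\ell$ zeros. This gives (L2). As $\ell$ is fixed, $L$ is a finite object that can be built into our algorithms.

Let $L_0=\{f\in L:f|_S=0\}$. For $s\in S$, fix $e_s\in L$ that equals 1 at $s$ and 0 elsewhere on $S$.

### 3.2 From a formula to linear tests

We may assume that each clause has exactly three literals, allowing repetitions. Label the clauses by pairs $(a,s)$ with $1\le a\le m/\ell$ and $s\in S$. An *occurrence* is a triple $o=(a,k,s)$ with $k\in\{1,2,3\}$. It stands for the $k$th literal of clause $(a,s)$, and we call $s(o)=s$ its *slot*. Choose $b_{a,k}\in L$ such that $b_{a,k}(s)\in\{0,1\}$ is the value of the variable that makes this literal true.

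List the occurrences of each variable in some order, and join consecutive ones by a *link* $(o,o')$. Regard each link as an edge from $s(o)$ to $s(o')$ in a bipartite multigraph on two copies of $S$. All degrees are at most $3m/\ell$. By König's edge colouring theorem, we can split the links in polynomial time into $3m/\ell$ matchings $M$. Within a matching, the first ends have distinct slots, and so do the second ends.

Now consider functions $f_{a,k}:T\to\mathbb F$, and write $f_o=f_{a,k}$ for $o=(a,k,s)$. We subject them to three kinds of tests.

1. For each $(a,k)$: the function $f_{a,k}$ is the restriction of a member of $L$.
2. For each $a$: the function $\prod_{k=1}^3(f_{a,k}-b_{a,k})$ is the restriction of a member of $L^{(3)}$ that vanishes on $S$.
3. For each $M$: the functions
$$\sum_{(o,o')\in M}e_{s(o)}f_o\quad\text{and}\quad\sum_{(o,o')\in M}e_{s(o')}f_{o'}$$
are restrictions of some $g,g'\in L^{(3)}$ with $g(s(o))=g'(s(o'))$ for all $(o,o')\in M$.

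**Lemma 4.** *If some functions $f_{a,k}$ pass all tests, then $\varphi$ is satisfiable. Conversely, fix a satisfying assignment. If $f_{a,k}\in L$ and each $f_{a,k}(s)$ is the value of the variable at $(a,k,s)$, then the restrictions to $T$ pass all tests.*

*Proof.* By test 1, the $f_{a,k}$ extend to members of $L$. The expressions in tests 2 and 3 then define members of $L^{(3)}$. By (L2), these are the very functions whose existence the tests assert. Put $v_o=f_o(s(o))$. Since the slots in a matching are distinct, test 3 says that $v_o=v_{o'}$ for every link. Thus each variable has a single value in $\mathbb F$. Test 2 says that every clause $(a,s)$ has an occurrence $o=(a,k,s)$ with $v_o=b_{a,k}(s)$. Replacing values outside $\{0,1\}$ by 0 gives a satisfying assignment. The converse follows by evaluating the same expressions on $S$. $\square$

There are $7m/\ell$ tests. Each has the form $z\in Z$, where $z:T\to\mathbb F^2$ and $Z$ is a linear space of such functions. In tests 1 and 2 we take the second component of $z$ to be zero, and leave it unrestricted in $Z$. Two features will be used.

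- The value $z(t)$ can be computed from $y_t=(f_{a,k}(t))_{a,k}$ alone.
- Each $Z$ contains the restrictions of all pairs in $L_0\times L_0$. By (L1), $\{z(t):z\in Z\}=\mathbb F^2$ for every $t\in T$.

### 3.3 From linear tests to pairwise constraints

Group the tests with the same $Z$ into *batches* $(z_s)_{s\in S}$ of size $\ell$, filling incomplete batches with $z=0$. The number of possible spaces $Z$ depends only on $\ell$. For large $m$ there are therefore at most $8m/\ell^2$ batches.

A *valid table* for a batch is a map $\Phi:(S\cup T)\times T\to\mathbb F^2$ such that

- (i) every column $\Phi(\cdot,t)$ belongs to $L\times L$;
- (ii) $\Phi(s,t)=z_s(t)$ for $s\in S$ and $t\in T$;
- (iii) the row $\Phi(t',\cdot)$ belongs to $Z$ for every $t'\in T$.

Write $f\otimes z$ for the table $(x,t)\mapsto f(x)z(t)$. A valid table exists if and only if all $z_s$ belong to $Z$. Indeed, if they do, then $\sum_se_s\otimes z_s$ is valid. Conversely, by (L2) there are scalars $\lambda_{s,t'}$ with $f(s)=\sum_{t'\in T}\lambda_{s,t'}f(t')$ for all $f\in L$. For a valid table this gives $z_s=\sum_{t'}\lambda_{s,t'}\Phi(t',\cdot)\in Z$.

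*Proof of Proposition 3.* We use one column symbol and one row symbol for each element of $T$, so $26\ell$ symbols in all.

- The *column symbol* at $t$ consists of a vector $y_t\in\mathbb F^{3m/\ell}$ and, for each batch, a column $\Phi(\cdot,t)$ that satisfies (i) and (ii). The values $z_s(t)$ are computed from $y_t$.
- The *row symbol* at $t'$ consists of a row $\Phi(t',\cdot)\in Z$ for each batch.

These two symbols are compatible if they agree on $\Phi(t',t)$ in every batch. All other pairs of symbols are unconstrained.

Given $y_t$, the allowed columns for a batch form a coset of $L_0\times L_0$. So each alphabet has a size that is a power of two, and it can be numbered in polynomial time by linear algebra. A symbol consists of at most $3m/\ell+28\ell\cdot8m/\ell^2\le256m/\ell$ field elements, so $N_j\le N$. A solution yields a valid table for every batch, and then all tests are passed. Lemma 4 gives (a).

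For (b), fix a satisfying assignment. Choose the $f_{a,k}$ independently and uniformly among the members of $L$ whose values on $S$ are as in Lemma 4. Then choose a uniform valid table for each batch, independently. Let $W$ be the resulting symbols. By (L1),
$$(y_t)_{t\in T'}\text{ is uniformly distributed whenever }|T'|\le\ell.\tag{5}$$
Given the $f_{a,k}$, the law of a table is invariant under adding $f\otimes z$ with $f\in L_0$ and $z\in Z$. By (L1), such an addition can shift row $t'$ by any member of $Z$. Since $\{z(t):z\in Z\}=\mathbb F^2$, two such additions can shift column $t$ by any member of $L_0\times L_0$. Together with (5), this shows that every symbol is uniform.

For (c), suppose that $I$ consists of the column symbols in $T_c$ and the row symbols in $T_r$. Both sets have at most $\ell$ elements. Consider one batch, and let $\tilde z_s\in Z$ agree with $z_s$ on $T_c$. By (L1), choose $h_s\in L$ that agrees with $e_s$ on $S$ and vanishes on $T_r$. The map
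$$\Phi\mapsto\Phi+\sum_{s\in S}h_s\otimes(\tilde z_s-z_s)$$
is a bijection from the valid tables for $(z_s)$ to those for $(\tilde z_s)$. It changes neither the columns in $T_c$ nor the rows in $T_r$. Hence the joint law of these rows and columns depends only on the values $z_s(t)$ for $t\in T_c$.

The simulator draws $(y_t)_{t\in T_c}$ uniformly and computes these values. It solves linear equations to find $\tilde z_s\in Z$ with the same values on $T_c$. If $\varphi$ is satisfiable, such $\tilde z_s$ exist by (5). It then draws uniform valid tables for the $(\tilde z_s)$ and reports the requested symbols. If the equations have no solution, it reports arbitrary symbols. This proves (c). $\square$

### 3.4 Simulating the censored data

We now prove Theorem 1. Decreasing $\gamma$ or $\beta$ only weakens its hypothesis, so by continuity we may take them rational and finite. Put $\rho=\min(\beta,\gamma d)$. If $\gamma d<2080$, then $c\rho<1\le\tau$ and there is nothing to prove. Otherwise, let $\ell$ be the largest power of 16 with $26\ell\le d$. Then $\ell>d/416\ge5/\gamma$.

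Let $\varphi$ have $m$ clauses. By repeating fewer than $\ell$ clauses, we make $m$ a multiple of $\ell$. Apply Proposition 3, put
$$n=2^{\lceil2^{23}m/\rho\rceil},$$
and let $H$ be the least power of two with $H^\ell\ge n$. These choices give
$$H\le2n^{\gamma/5},\qquad N\le2^{2^{20}m/d}\le n^{\gamma/5},\qquad\prod_jN_j\le N^{26\ell}\le2^{2^{16}m}\le n^\beta.\tag{6}$$

Suppose that $\varphi$ is satisfiable. Let $B_1,\dots,B_d$ be uniform on $[H]$ and let $Y_1,\dots,Y_d$ be uniform on $(0,1)$, all independent of each other and of $W$. Define $F_0$ as the distribution function of
$$X_j=\frac1H\Big(B_j+\frac{W_j+Y_j}{N_j}\Big),\qquad j=1,\dots,d.\tag{7}$$
Thus the $j$th axis is divided into $H$ *blocks*, each block is divided into $N_j$ *cells*, and $W_j$ is the label of the cell within its block. The margins of $F_0$ are uniform. Its density is at most $\prod_jN_j$, so $F_0\in\mathcal F_n(\beta)$.

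To simulate one subject, we first draw the observation times and $B_1,\dots,B_d$. Call coordinate $j$ *exposed* if one of its observation times lies in the interior of block $B_j$. If $j$ is not exposed, the observed interval for $X_j$ is already determined. The set $I$ of exposed coordinates is independent of $W$. If $|I|\le\ell$, we draw $(W_j)_{j\in I}$ by Proposition 3(c) and complete the observation using (7). If $|I|>\ell$, we stop. Continuous variables are generated digit by digit as they are needed.

Suppose that each coordinate is inspected at most $\nu$ times. Given the observation times, the coordinates are exposed independently, each with probability at most $\nu/H$. The probability that we stop at one of the $n$ subjects is therefore at most
$$n2^d(\nu/H)^{\ell+1}\le2^d\nu^{\ell+1}/H\to0.$$
So in time $n\,m^{O(1)}$, knowing only $\varphi$, we produce data within total variation distance $o(1)$ of a censored sample of size $n$ from $F_0$.

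### 3.5 Finding a solution

For $x\in\mathbb R^d$, let $w_j(x)=\lfloor HN_jx_j\rfloor\bmod N_j$.

**Lemma 5.** *If $\hat X$ has distribution function $F$, then*
$$P\big(w(\hat X)\text{ is not a solution}\big)\le\tfrac14+d^2(4d^3)^d(HN)^2\|F-F_0\|.$$

*Proof.* Let $\kappa=1/(4d^3)$. For a cell $D$, let $\theta_D$ be the continuous trapezoid that vanishes outside $D$ and equals 1 on the central fraction $1-2\kappa$ of $D$. Let $\chi$ equal 1 on $(-\infty,1-\kappa]$ and 0 on $[1,\infty)$, and let it be linear in between. For $i<j$, put
$$\Psi(x)=\sum_{D,D'}\theta_D(x_i)\theta_{D'}(x_j)\prod_{k\ne i,j}\chi(x_k),$$
where the sum runs over the cells of axes $i$ and $j$ whose labels form a pair in $C_{ij}$. Then $0\le\Psi\le1$, and $\Psi(x)=0$ if $w(x)$ violates $C_{ij}$. Since $W$ is a solution, $\int\Psi\,dF_0\ge1-(d+2)\kappa$.

Each factor $\theta$ in $\Psi$, including $\chi$, satisfies $\theta(x)=-\int_0^11\{x\le u\}\theta'(u)\,du$ for all real $x$. By Fubini's theorem,
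$$\int\Psi\,d(F-F_0)=(-1)^d\int_{[0,1]^d}(F-F_0)\,\partial_1\cdots\partial_d\Psi\,du.$$
The terms of $\Psi$ are supported on different cell pairs, so $|\partial_1\cdots\partial_d\Psi|\le(HN)^2\kappa^{-d}$ almost everywhere. Hence $w(\hat X)$ violates $C_{ij}$ with probability at most $(d+2)\kappa+(HN)^2\kappa^{-d}\|F-F_0\|$. We sum over fewer than $d^2/2$ pairs. $\square$

### 3.6 Time complexity

Given $\varphi$, we simulate the data and run the proper algorithm, stopping it at its time bound. We accept if its draw $\hat X$ gives a solution $w(\hat X)$. By Proposition 3(a), an unsatisfiable formula is never accepted.

If $\varphi$ is satisfiable, then $\|\hat F_n-F_0\|\le n^{-\gamma}$ with probability at least $1/2-o(1)$. By (6), $(HN)^2n^{-\gamma}\le4n^{-\gamma/5}$. Lemma 5 then shows that we accept with probability at least $3/8-o(1)$. Three independent repetitions bring the error probability below $1/3$ for large $m$.

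Since $\tau\ge1$, the total time is
$$n^\tau m^{O(1)}=2^{2^{23}\tau m/\rho}\,m^{O(1)}.$$
ETH now forces $2^{23}\tau/\rho\ge\delta$, which proves Theorem 1. $\square$

## 4. CONSEQUENCE FOR THE NPMLE

**Corollary 6.** *Assume ETH, and let $0<\alpha<1/4$ and $\tau\ge1$. Suppose that a proper algorithm for current status data runs in time $O(n^\tau)$. Suppose also that, for all large $n$ and every $F_0$ with uniform margins, it achieves*
$$l_n(\hat F_n)\ge\max_Fl_n(F)-n^{1-\alpha}$$
*with probability at least $2/3$. Then $\tau\ge c\alpha d/2$.*

*Proof.* The rate of Gao and Wellner requires a bounded density, so we derive a cruder rate that does not. Write $p_0=P_{F_0}(R)$ and
$$g_F(R)=\log\frac{P_F(R)+p_0}{2p_0}.$$
If $l_n(F)\ge l_n(F_0)-n^{1-\alpha}$, concavity of the logarithm gives $n^{-1}\sum_ig_F(R_i)\ge-n^{-\alpha}/2$. Pinsker's inequality, applied conditionally on $U$, gives
$$Eg_F(R)\le-\tfrac12E\big(F(U)-F_0(U)\big)^2\le-\tfrac12\|F-F_0\|^2.$$
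Every such $F$ therefore satisfies $\|F-F_0\|^2\le n^{-\alpha}+2\zeta'$, where
$$\zeta'=\sup_F\Big|\frac1n\sum_ig_F(R_i)-Eg_F(R)\Big|.$$

To bound $\zeta'$, we split $g_F$ according to whether $p_0<\lambda=n^{-1/4}$. We have $|g_F|\le\log(2/p_0)$, and there are $2^d$ orthants for each $U$. So the part with $p_0<\lambda$ contributes at most $2^{d+1}\lambda\log(2/\lambda)$ to $E\zeta'$.

Where $p_0\ge\lambda$, the quantity $g_F+\log2$ is a $1/\lambda$-Lipschitz function of $P_F(R)$ that vanishes at zero. Moreover, $P_F(R)$ is a mixture of the indicators $1\{x\in R\}$, and these have at most $(n+1)^d$ patterns on $n$ orthants. By (1), this part contributes $O(\lambda^{-1}\sqrt{\log n/n})$.

Hence $E\zeta'=O(n^{-1/4}\log n)$ uniformly in $F_0$, and the algorithm has every rate $\gamma<\alpha/2$. We apply Theorem 1 with $\beta=\infty$. $\square$

The HeightMap algorithm has an exponent linear in $d$ because of the number of sets it may have to list. Corollary 6 shows that, under ETH, a linear exponent remains for methods that list none of them. This is so even if they are used only on data from the model and may miss the maximal log likelihood by $n^{0.99}$.

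## APPENDIX: PSEUDO CODE

**Algorithm 1:** WeightedHeightMap

*Input:* current status observations $R_1,\dots,R_n$, and parameters $\gamma,\beta$.

*Output:* a probability distribution with at most $n$ points of mass.

1. Compute the pilot estimator $\tilde F_n$ (Section 2.1).
2. Draw $V_1,\dots,V_n$, choose $\mathcal C$ (Section 2.3), and set $w:=0$ and $\eta:=1/\lceil\sqrt n\rceil$.
3. For $t=1$ to $n$:
   - compute the weights $c_Q$ in (3);
   - find a highest point $x^t\in\mathcal C$ of $\sum_Qc_Q1_{Q^-}$;
   - for all $i$, set $w_i:=w_i+\eta\,(\tilde F_n(V_i)-K(x^t,V_i))$, clipped to $[-1,1]$.
4. Return the distribution with mass $1/n$ at each of $x^1,\dots,x^n$.
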